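# A Short Proof That Model Capacity Diverges in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Raghavan measure how well a network represents a stream of tasks by its *continual learning effective model capacity* (CLEMC). Their main theorem states that the accumulated change in CLEMC diverges, with or without regularization and however the weights are updated. We prove this from two facts: CLEMC is a sum of running maxima, and a nonnegative function is positive wherever its derivative is nonzero. The proof needs no value function, Taylor expansion, or analysis of the optimizer. It uses just one of the gradient hypotheses, at a single task. Divergence in the number of tasks is uniform in the number of weight updates. Two examples show that the updates alone cannot cause divergence and that the implicit nonnegativity of the loss cannot be dropped. Under further regularity assumptions we also find the exact order of growth.

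## 1 Introduction

A neural network trained on one task after another tends to lose what it learned first [1]. Continual learning (CL) asks how a fixed network can retain old tasks while fitting new ones. Chakraborty and Raghavan [2] quantify this tension by a capacity $\epsilon_k^{(*)}$, built from the optimal forgetting costs $\epsilon_1,\dots,\epsilon_K$ of $K$ tasks. Larger values mean poorer representation. Their main result, Theorem 3, and its companion, Theorem 2, state that $\epsilon_k^{(*)}-\epsilon_K^{(*)}$ diverges when certain gradients and the shifts between tasks are bounded away from zero.

Their argument expands a dynamic programming value function to first order, bounds the resulting inner products, and unrolls the weight updates. We replace all of this by

$$
\epsilon_k^{(*)}-\epsilon_K^{(*)}=\sum_{j=k}^{K-1}\max_{i\le j}\epsilon_i\ \ge\ (K-k)\,\epsilon_k
$$

and one observation. If $\epsilon_k$ were zero, a nonnegative cost would be at its smallest possible value, and the gradients assumed to be nonzero would vanish. Lemma 1 and Theorem 1 record these two steps. Theorems 2 and 3, numbered as in [2], follow at once.

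The rest of the paper describes the limits of the result and is not needed for its proof. Theorem 4 gives the order of growth. Two exactly solvable case studies settle the role of the number of updates and of the sign of the loss.

## 2 Related Works

Much of the theory of forgetting concerns particular models, such as linear regression [3] and linear classification [4]. A treatment for general models comes from Raghavan and Balaprakash [5], who formulate CL as a dynamic program. CLEMC [2] combines their formulation with a loss-based version of the effective model complexity of Nakkiran et al. [6]. Hahn and Raghavan [7, Theorem 1] restate the divergence theorem and refer to [2] for its proof. We know of no other proof.

The closest earlier argument is [5, Lemma 1]. It shows that an equally weighted forgetting cost diverges if every task is assumed to contribute at least a fixed positive loss. We also add up terms that are bounded below. Here the positive loss is deduced from a gradient hypothesis, and it is needed at only one task because the running maximum carries it forward. The difference identity in our Lemma 1 also appears in [2], as a line in the proof of its Lemma 1.

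The calculus we use is classical. Positivity comes from Fermat's rule that a derivative vanishes at an interior minimum. Its quantitative form, needed only for Theorem 4, is known as Glaeser's inequality [8] and, in learning theory, as the self-bounding property of smooth losses [9, Lemma 2.1].

## 3 Continual Learning Effective Model Capacity (CLEMC)

We recall the setting of [2]. Let $\ell_w(t)$ be the loss of the weights $w$ on a sample $t$, and write $\mathcal L(w,T)=E_{t\in T}[\ell_w(t)]$ for a dataset $T$. At task $j$ the weights lie in a compact set $\mathcal W_j$, and the data are $\mathbf T_j=(T(1),\dots,T(j))$. Given coefficients $\gamma_i>0$, the forgetting cost is

$$
J_w(\mathbf T_j)=\sum_{i=1}^{j}\gamma_i\,\mathcal L(w,T(i)).
$$

To differentiate with respect to a dataset, we regard it as the vector of its real-valued sample coordinates. For Theorems 1–3, any other parametrization by an open subset of a normed space works equally well.

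**Sign of the Loss:** In [2], zero capacity means perfect representation, so losses are implicitly nonnegative. We make this convention explicit.

> **(N)** The loss is nonnegative wherever it is defined, and each derivative is taken on an open set of the variable concerned.

In particular, the loss stays nonnegative for weights slightly outside $\mathcal W_j$. Squared error and cross-entropy are nonnegative for all weights. Case Study 2 shows that the theorem is false if (N) is omitted.

**Effective Model Capacity:** As in [2], capacity is a minimum over both weights and data, and the minimum is taken to be attained. The family of admissible data is arbitrary and may consist of the observed collection alone. To cover regularization, we allow a penalty $R_j\ge0$ with coefficient $\beta\ge0$. The case $\beta=0$ is the definition in [2].

**Definition 1 (Capacity at a task).** Set

$$
\epsilon_j=\min_{\mathbf T_j,\ w\in\mathcal W_j}\big[J_w(\mathbf T_j)+\beta R_j(w)\big].
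$$

Let $(w_j^*,\mathbf T_j^*)$ attain the minimum, and let $T_j^*$ be the last dataset in $\mathbf T_j^*$.

Thus

$$
\epsilon_j\ \ge\ J_{w_j^*}(\mathbf T_j^*)\ \ge\ \gamma_j\,\mathcal L(w_j^*,T_j^*)\ \ge\ 0. \tag{1}
$$

The optimal value $\epsilon_j$ depends neither on the total number of tasks $K$ nor on the number $I$ of updates used to reach it.

**Definition 2 (Forgetting capacity and CLEMC).** For $j,k\le K$, set

$$
F_j=\max\{\epsilon_1,\dots,\epsilon_j\},\qquad \epsilon_k^{(*)}=\sum_{j=k}^{K}F_j .
$$

**Accumulated Change in Capacity:** The theorems of [2] concern the sum of first differences $\sum_k^K d\epsilon_k^{(*)}$, which is evaluated in their proofs as

$$
D_{k,K}=\epsilon_k^{(*)}-\epsilon_K^{(*)}.
$$

**Lemma 1.** *For $k\le j<K$, we have $\epsilon_j^{(*)}-\epsilon_{j+1}^{(*)}=F_j\ge\epsilon_k$. Consequently,*

$$
D_{k,K}=\sum_{j=k}^{K-1}F_j\ \ge\ (K-k)\,\epsilon_k. \tag{FD}
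$$

**The proof is in Appendix A.**

## 4 Analysis

By (FD), divergence follows once the single number $\epsilon_k$ is positive. We prove this first, and then use examples to see how far the conclusion extends.

### 4.1 Theoretical Analysis

The hypotheses of [2, Theorems 2 and 3] include the following two bounds:

$$
\|\partial_w J_{w_k^*}(\mathbf T_k^*)\|\ge\Phi_w>0, \tag{W}
$$

$$
\|\partial_T\mathcal L(w_k^*,T_k^*)\|\ge\Phi_T>0. \tag{T}
$$

They are the case $i=k$ of the gradient assumptions there, at the minimizing data. The remaining hypotheses concern the task shift $\|dT(k)\|\ge\Phi_{dT}$, the product $c=\max\{\Phi_T\Phi_{dT}\}$, Lipschitz constants, and the smallest learning rate. We need none of those.

**Theorem 1.** *If either (W) or (T) holds, then $\epsilon_k>0$. Hence every first difference from task $k$ onward is at least this same positive number.*

**The proof is in Appendix B.**

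**(I) Divergence from the weight gradient:** The first alternative gives [2, Theorem 2].

**Theorem 2.** *Fix $k$ and assume (W). With or without regularization, $D_{k,K}\to\infty$ as $K\to\infty$, at least linearly and uniformly in $I$. In particular, $D_{k,K}$ diverges for each fixed $I$, and also when $K$ and $I$ tend to infinity together.*

**(II) Divergence from the task gradient:** The second alternative gives the main result, [2, Theorem 3].

**Theorem 3.** *Fix $k$ and assume (T). Then the conclusion of Theorem 2 holds, with no condition on the weight updates or the weight gradient.*

**Both proofs are in Appendix C.**

Since [2, Theorem 3] retains (W), it also follows from our Theorem 2. It therefore holds whatever meaning is given to differentiation with respect to a dataset.

The statements in [2] first fix $I$ and then describe divergence in terms of both $K$ and $I$. The restatement in [7] fixes the number of updates and lets the number of tasks grow. Theorems 2 and 3 cover that reading as well as the joint limit. The remaining reading, $I\to\infty$ with $K$ fixed, is false by Case Study 1.

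**(III) Order of growth:** If (T) holds at every task, a quantitative version of the same argument gives a matching pair of bounds. Write $\Gamma_j=\gamma_1+\dots+\gamma_j$.

**Theorem 4.** *Let $\beta=0$. Suppose that $\mathcal W_1\supseteq\mathcal W_2\supseteq\cdots$ and that removing the last dataset from an admissible collection leaves an admissible collection. Suppose also that there are $\Phi_T,H>0$ such that, at every task $j$, (T) holds and $T\mapsto\mathcal L(w_j^*,T)$ is defined with $H$-Lipschitz gradient on the closed Euclidean ball of radius $\Phi_T/H$ about $T_j^*$. Then*

$$
D_{k,K}\ \ge\ \frac{\Phi_T^2}{2H}\sum_{j=k}^{K-1}\Gamma_j .
$$

*If $\ell\le B$ on the admissible weights and data, then also $D_{k,K}\le B\sum_{j=k}^{K-1}\Gamma_j$.*

**The proof is in Appendix D.**

Under these assumptions and for fixed $k$, growth is quadratic in $K$ when $\gamma_i=1$. It is linear when $\sum_i\gamma_i<\infty$.

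### 4.2 Analysis of Examples

In both case studies $\gamma_i=1$, $\beta=0$, and task $i$ consists of one prescribed sample $t_i\in\mathbb R$.

**Case Study 1: Many Updates at a Fixed Horizon**

*Setup:* Let $\ell_w(t)=1+\cos(w+t)$ and $\mathcal W_j=[0,\pi/2]$. Take $t_i=0$ for odd $i$ and $t_i=\pi/6$ for even $i$.

*Analysis:* Convention (N) holds. Each task loss is strictly decreasing on $[0,\pi/2]$, so $w_j^*=\pi/2$ for all $j$. At this weight, the derivatives of the loss in $w$ and in $t$ both equal $-1$ for odd tasks and $-\sqrt3/2$ for even tasks. The gradient and shift bounds thus hold at every task, with $\Phi_w=1$, $\Phi_T=\sqrt3/2$ and $\Phi_{dT}=\pi/6$.

On the first task, gradient descent with learning rate $1$ iterates $g(w)=w+\sin w$. This is an increasing bijection of $[0,\pi]$ with $g(w)>w$ in the interior. Started at $g^{-I}(\pi/2)$, it reaches the optimum in exactly $I$ steps. So $I$ can be arbitrarily large while all the other constants stay fixed. However, $\epsilon_j\le j$, and hence

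$$
D_{k,K}\le K^2/2\qquad\text{for every } I. \tag{2}
$$

**Case Study 2: A Loss That Changes Sign**

*Setup:* Let $\ell_w(t)=w+\sin t$ and $\mathcal W_j=[0,1]$, and let $t_i$ alternate between $0$ and $\pi$.

*Analysis:* This loss is smooth and Lipschitz. It is nonnegative on $[0,1]\times[0,\pi]$, but it violates (N). We have $w_j^*=0$, and the gradient and shift bounds hold with $\Phi_w=\Phi_T=1$ and $\Phi_{dT}=\pi$. Yet every $\epsilon_j$ is zero, so $D_{k,K}=0$ for all $K$.

## 5 Discussion and Limitations

Our proof avoids the intermediate inequality [2, Theorem 1], which does not hold in general. The last step of its proof multiplies an upper bound by $-1$ without negating the right-hand side. In Case Study 1 with $k=1$, its left-hand side is $\epsilon_1^{(*)}-\epsilon_2^{(*)}=1$. Its right-hand side is at least

$$
\Phi_w\|dw_1^*\|=\pi/2-g^{-I}(\pi/2),
$$

where $dw_1^*$ is the displacement of the weights during the first task. This tends to $\pi/2>1$, because the backward iterates decrease to the fixed point $0$.

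We also do not claim the rate

$$
(K-k)\Phi_w I\alpha_{\mathrm{MIN}}L+k(K-k)^2\Phi_Tc,
$$

in which $\alpha_{\mathrm{MIN}}$ is the smallest learning rate and $L$ is a Lipschitz constant. It is derived from that inequality within the proof of [2, Theorem 2] and is not part of the theorem statements. By (2), neither term is a lower bound for $D_{k,K}$ in general. The first is unbounded in $I$, and the second has order $K^3$ when $K=2k$. Theorem 4 supplies a valid rate under its stated assumptions.

The short proof also clarifies what divergence means. Since $F_j$ is a running maximum of nonnegative numbers, $D_{k,K}\to\infty$ exactly when some $\epsilon_j$ is positive. A shift between tasks may produce such a positive cost, but no shift is required. Taking every $t_i=0$ in Case Study 1 gives identical tasks with $\epsilon_j=j$. Divergence of CLEMC therefore does not by itself show that performance on any individual task gets worse.

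## 6 Conclusion

A nonzero gradient at one optimum makes one forgetting cost positive, and CLEMC counts that cost again at every later task. This proves the divergence theorems of [2] for nonnegative losses, for any architecture and any way of reaching the optimum. To isolate the effect of task shift, one could instead study the excess of the joint optimal cost over the sum of the single-task optimal costs, which vanishes for identical tasks.

## Appendix A: First Difference

*Proof of Lemma 1.* The sums defining $\epsilon_j^{(*)}$ and $\epsilon_{j+1}^{(*)}$ differ by the single term $F_j$. For $j\ge k$, the maximum defining $F_j$ includes $\epsilon_k$. Summing over $j=k,\dots,K-1$ gives (FD). ∎

## Appendix B: Lower Bound on the First Difference

*Proof of Theorem 1.* Suppose $\epsilon_k=0$. By (1), the function $w\mapsto J_w(\mathbf T_k^*)$ vanishes at $w_k^*$, and the function $T\mapsto\mathcal L(w_k^*,T)$ vanishes at $T_k^*$. A zero of a nonnegative function on an open set is an interior minimum, so the derivative there, if it exists, is zero. By (N), neither (W) nor (T) can then hold. Hence $\epsilon_k>0$, and Lemma 1 bounds the first differences. ∎

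## Appendix C: Divergence with Respect to Weights and Tasks

*Proof of Theorems 2 and 3.* Under either hypothesis, Theorem 1 gives $\epsilon_k>0$. This number is independent of $K$ and $I$, and $D_{k,K}\ge(K-k)\epsilon_k$ by (FD). ∎

**Remark (Trained weights).** One may prefer to measure $\epsilon_k$ at the weights $w_k^*\in\mathcal W_k$ that training actually returns, with the penalty either counted or omitted. These weights may depend on $I$, on $K$, and on the whole training history. For fixed data $\mathbf T_k$, the conclusion still holds uniformly over all runs that satisfy (W), or (T), with a given constant. We need only that $J$ and the relevant gradient be continuous in $w$, as they are for a twice differentiable loss on finite datasets.

Indeed, the weights in $\mathcal W_k$ that satisfy the gradient bound form a nonempty compact set $S$. The argument of Appendix B does not use optimality, so $J_w(\mathbf T_k)>0$ throughout $S$. Thus $\delta=\min_{w\in S}J_w(\mathbf T_k)$ is positive, and (1) and (FD) give $D_{k,K}\ge(K-k)\delta$ for every such run.

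## Appendix D: Order of Growth

*Proof of Theorem 4.* Fix $j$. Put $h(T)=\mathcal L(w_j^*,T)$ and $r=\Phi_T/H$, and let $v$ be the unit vector in the direction of $\nabla h(T_j^*)$. By (N), (T) and the Lipschitz bound,

$$
0\le h(T_j^*-rv)\le h(T_j^*)-\int_0^r(\Phi_T-Hs)\,ds=h(T_j^*)-\frac{\Phi_T^2}{2H}.
$$

For $j\ge2$, the weights $w_j^*$ and the first $j-1$ datasets of $\mathbf T_j^*$ are admissible at task $j-1$. Separating the last term of the cost, and setting $\epsilon_0=0$, we obtain for all $j\ge1$

$$
\epsilon_j\ \ge\ \epsilon_{j-1}+\gamma_j\,h(T_j^*)\ \ge\ \epsilon_{j-1}+\gamma_j\frac{\Phi_T^2}{2H}.
$$

Therefore $F_j\ge\epsilon_j\ge\Gamma_j\Phi_T^2/(2H)$. If $\ell\le B$, then $\epsilon_i\le B\Gamma_i\le B\Gamma_j$ for all $i\le j$, so $F_j\le B\Gamma_j$. Substituting these bounds into the identity in (FD) completes the proof. ∎
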